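\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\textbf{Characterizing the Distances in the\\ Functional Density Power Divergence Class}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A divergence is easier to work with when it behaves like a squared distance. The functional density power divergences, which include the density power divergence and its logarithmic version, are indexed by a parameter $\alpha>0$ and a function $\varphi$ for which $\psi(x)=\varphi(e^x)$ is convex and strictly increasing. We ask which of them behave like squared distances, and answer the question in three senses with no smoothness assumption on $\varphi$. The square root of the divergence satisfies the triangle inequality exactly when $\alpha=1$, $\varphi$ is convex and $\psi''$ is log-convex. For every $\alpha$, it is comparable to a metric exactly when $\varphi$ satisfies a growth condition and $\psi''$ satisfies a weak reverse H\"older inequality. It obeys the triangle inequality up to a constant exactly when the same growth condition holds and $\psi''$ is a reverse doubling measure. We also show that whenever the square root is comparable to a metric, it is comparable to a Hilbert space distance, through an explicit feature map.
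\end{abstract}

\section{Introduction}

Statistical divergences are commonly thought of as squared distances between distributions, although most of them are asymmetric and obey no triangle inequality. The distinction matters in applications. A triangle inequality, even one that holds only up to a constant, separates the error of a minimum divergence fit into an estimation part and an approximation part. A representation by Hilbert space distances makes Euclidean methods of clustering and dimension reduction available as well. Metric properties have therefore been studied for several families; see \cite{ES} for the Jensen--Shannon divergence and \cite{CCR} for the Jensen differences of smooth convex functions.

The family considered here grew out of the density power divergence (DPD) of \cite{BHHJ} and the logarithmic density power divergence (LDPD) of \cite{JHHB}. Ray, Pal, Kar and Basu \cite{RPKB} applied an arbitrary function $\varphi$ to the three integrals in the DPD, and determined when the outcome, the functional density power divergence (FDPD), is a divergence. Their theorem has since been carried over to unnormalized densities \cite{Kob} and to the generalized alpha-beta divergences \cite{Roy1}, and the associated estimators are studied in \cite{Roy2}. These characterizations concern two densities at a time. It does not seem to have been asked what the triangle inequality, which involves three, demands of $\varphi$.

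The closest results come from other areas. For smooth functions of one variable, Chen, Chen and Rao \cite{CCR} showed that the square root of the Jensen difference is a metric precisely when the second derivative is log-convex; this is a one-dimensional slice of our problem. When $\alpha=1$, the FDPD is built from the kernel $\varphi(\langle f,g\rangle)$. Positive definite kernels of this type go back to Schoenberg \cite{Sch}, and Bouthat and Guillot \cite{BG} have recently characterized the functions which preserve positive semidefiniteness entrywise in a fixed dimension. Our first characterization is a conditional counterpart of their three-dimensional case, and it yields a strictly larger class. Criteria of this exact kind do not decide what happens up to constants. In that direction, links between quasi-metrics and conditions of doubling or reverse H\"older type are familiar in harmonic analysis \cite{AFT,DS}.

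Our aim is to identify all the FDPDs which are squared metrics, all those which are comparable to squared metrics, and all those which satisfy a relaxed triangle inequality. The first property forces $\alpha=1$, while the other two turn out not to depend on $\alpha$. Our main finding is that, up to constants, this class contains no metrics other than Hilbert space distances.

\section{The FDPD and its Generating Function}

Fix $\alpha>0$ and put $p:=1+\alpha$. Let $\mathcal L_\alpha$ be the set of Lebesgue probability densities $f$ on $\mathbb R$ with $\int f^p<\infty$, identified when equal almost everywhere. For $\varphi:[0,\infty)\to[-\infty,\infty]$, the FDPD is
\begin{equation}\label{fdpd}
D(g,f):=\varphi\Big(\int f^{p}\Big)-\frac p\alpha\,\varphi\Big(\int f^\alpha g\Big)+\frac1\alpha\,\varphi\Big(\int g^{p}\Big),\qquad f,g\in\mathcal L_\alpha .
\end{equation}
The choices $\varphi(x)=x$ and $\varphi(x)=\log x$ give the DPD and the LDPD. By \cite[Propositions 1 and 2]{RPKB}, $D$ is a divergence if and only if $\psi(x):=\varphi(e^x)$ is real valued on $\mathbb R$, and convex and strictly increasing on $[-\infty,\infty)$. We assume this throughout, and nothing more. In particular, $\varphi$ is continuous on $(0,\infty)$, but $\psi(-\infty)=\varphi(0)$ may equal $-\infty$.

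The right derivative $\psi'$ is positive and non-decreasing. We write $\nu$ for its Stieltjes measure, so that $\nu=\psi''$ in the sense of distributions. Intervals denoted by $I$ or $Q$ are compact, $|I|>0$ is the length of $I$, and $LI$ is the concentric interval of length $L|I|$. For $I=[x,y]$ let $T_I(t):=\min(t-x,y-t)_+$. We shall use the quantities
\begin{align}
J(x,y)=J(y,x)=J(I)&:=\psi(x)+\psi(y)-2\psi\Big(\frac{x+y}2\Big)=\int T_I\,d\nu,\label{J}\\
\omega(x,\ell)&:=\psi(x)-\psi(x-\ell),\qquad 0\le \ell\le\infty,\label{omega}
\end{align}
with $J(x,x)=0$. Clearly $J(I)$ increases with $I$. The function $\omega$ is non-decreasing in each argument, and it is concave, hence subadditive, in $\ell\in[0,\infty)$.

Let $\mathcal C$ be the set of non-zero, non-negative elements of $L^2(\mathbb R)$, and define
\begin{equation}\label{Delta}
\Delta(u,v):=\varphi(\|u\|^2)+\varphi(\|v\|^2)-2\varphi(\langle u,v\rangle),\qquad u,v\in\mathcal C .
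\end{equation}
We use the same formula for positive numbers and for non-zero vectors in $[0,\infty)^2$, which we call \emph{planar vectors}. If $u$ and $v$ are parallel, then $\Delta(u,v)=J(\log\|u\|^2,\log\|v\|^2)$. For $\alpha=1$ we have $D=\Delta$. For general $\alpha$, Lemma~\ref{compare} in the Appendix shows that $\Delta(f^{p/2},g^{p/2})$ lies between $D(g,f)$ and $\alpha D(g,f)$.

We write $A\lesssim B$ if $A\le cB$, where $c$ depends only on $\alpha$ and on the constants in the hypotheses in force. We write $A\asymp B$ if also $B\lesssim A$.

\section{Metric Properties of the FDPD}

We consider the following properties. In each of them the densities range over all of $\mathcal L_\alpha$.
\begin{itemize}
\item[(P1)] $\sqrt{D(f_1,f_3)}\le\sqrt{D(f_1,f_2)}+\sqrt{D(f_2,f_3)}$.
\item[(P2)] There are a map $\Phi$ into a Hilbert space and a constant $K$ such that
\[K^{-1}\|\Phi(f)-\Phi(g)\|\le\sqrt{D(g,f)}\le K\|\Phi(f)-\Phi(g)\|.\]
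\item[(P3)] There are a metric $d$ and a constant $K$ such that $K^{-1}d(f,g)\le\sqrt{D(g,f)}\le Kd(f,g)$.
\item[(P4)] There is a constant $K$ such that $D(f_1,f_3)\le K\{D(f_1,f_2)+D(f_2,f_3)\}$.
\end{itemize}
It is immediate that (P2) implies (P3), and that (P3) implies (P4). These properties will be matched with the following conditions on the generating function.
\begin{itemize}
\item[(C)] \emph{Convexity.} The function $\varphi$ is real valued and convex on $[0,\infty)$, and $\nu$ has a positive log-convex density.
\item[(G)] \emph{Growth.} For some $K>1$ and all $x\in\mathbb R$, $\;\psi(x)-\psi(-\infty)\le K\{\psi(x)-\psi(x-1)\}$.
\item[(W)] \emph{Weak reverse H\"older inequality.} The measure $\nu$ has a density $w$, and for some $K$ and all $I$,
\[|I|\int_Iw\le K\Big(\int_{2I}\sqrt w\Big)^2 .\]
\item[(R)] \emph{Reverse doubling.} For some $L>1$ and all $I$, $\;\nu(LI)\ge2\nu(I)$.
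\end{itemize}

\begin{remark}\label{rem:cond}
Condition (G) says that $\varphi(0)$ is finite and that $\varphi(x)-\varphi(0)$ grows by at least a fixed factor greater than one when $x$ is multiplied by $e$. Condition (R) rules out atoms of $\nu$, as one sees by shrinking $I$ to a point. Condition (W) is of the type which defines the weak $A_\infty$ weights; see \cite{AHT}. Every non-decreasing $w$ satisfies it with $K=4$.
\end{remark}

\begin{remark}
Property (P4) has a direct statistical meaning. Let $\hat g$ be an estimate of $g$, and let $\hat f$ minimize $D(\hat g,\cdot)$ over a model $\mathcal F$. Then (P4) holds if and only if there is a constant $c$ such that, in all such situations,
\[D(g,\hat f)\le c\,\big\{D(g,\hat g)+\inf_{f\in\mathcal F}D(g,f)\big\}.\]
Indeed, $D(f,g)\asymp D(g,f)$ by Lemma~\ref{compare}, so two applications of (P4) give the bound. For the converse take $\mathcal F=\{f_1,f_3\}$ and $\hat g=f_2$, and let $g$ be the member of $\mathcal F$ which is not selected.
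\end{remark}

\section{Characterization of the Distances in the FDPD Family}

We begin with the exact triangle inequality. Recall that $(a+b)^2=\inf_{0<t<1}\{a^2/(1-t)+b^2/t\}$ for $a,b\ge0$. When $\varphi$ is real valued, it follows that $\sqrt{\Delta(u_1,u_3)}\le\sqrt{\Delta(u_1,u_2)}+\sqrt{\Delta(u_2,u_3)}$ is equivalent to
\begin{equation}\label{form}
\sum_{i,j=1}^3c_ic_j\,\varphi(\langle u_i,u_j\rangle)\ge0\quad\text{for all } (c_1,c_2,c_3)=(t,-1,1-t),\ 0<t<1 .
\end{equation}
The first step of the next proof is the sufficiency half of the criterion in \cite{CCR}. The second step uses the interpolation device of FitzGerald and Horn \cite{FH}.

\begin{proposition}\label{p1}
If $\alpha=1$ and (C) holds, then $\sqrt D$ is a metric.
\end{proposition}

\begin{proof}
Let $w$ be the log-convex density of $\nu$. For $x<y$,
\begin{equation}\label{square}
\Delta(e^x,e^y)=\iint_{[x,y]^2}w(s+t)\,ds\,dt .
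\end{equation}
Let $I=[x,y]$ and $I'=[y,z]$. For $s_1,s_2\in I$ and $t_1,t_2\in I'$, log-convexity gives $w(s_1+t_1)w(s_2+t_2)\le w(s_1+s_2)w(t_1+t_2)$. Integrating over the four variables, we get
\[\Big(\iint_{I\times I'}w(s+t)\,ds\,dt\Big)^2\le\Delta(e^x,e^y)\,\Delta(e^y,e^z).\]
By (\ref{square}), this means that $\sqrt{\Delta(e^x,e^z)}\le\sqrt{\Delta(e^x,e^y)}+\sqrt{\Delta(e^y,e^z)}$. The left side is the largest of the three distances, so (\ref{form}) holds for any three positive numbers, in any order.

Next, $\psi'(x)=\psi'(-\infty)+\int_0^\infty w(x-s)\,ds$ is log-convex, being a mixture of log-convex functions. Hence $\varphi'(e^x)=e^{-x}\psi'(x)$ is log-convex as well. Since $\varphi'$ is positive and non-decreasing,
\begin{equation}\label{two}
\varphi'(b)^2\le\varphi'(a)\varphi'(a')\quad\text{whenever } a,a',b>0 \text{ and } b^2\le aa' .
\end{equation}

Now let $u_1,u_2,u_3\in\mathcal C$. The function $\varphi$ is convex and increasing, hence continuous on $[0,\infty)$. Replacing $u_i$ by $u_i+\varepsilon u_2$, we may therefore assume that all inner products are positive. Write $u_i=r_iu_2/\|u_2\|+z_i$ with $z_i\perp u_2$, so that $r_i>0$ and $z_2=0$. For $0\le\tau\le1$ put
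\[a_{ij}(\tau):=r_ir_j+\tau\langle z_i,z_j\rangle=(1-\tau)r_ir_j+\tau\langle u_i,u_j\rangle,\qquad q(\tau):=\sum_{i,j}c_ic_j\varphi(a_{ij}(\tau)).\]
The first step gives $q(0)\ge0$. The matrix $(a_{ij}(\tau))$ is positive semidefinite with positive entries. So (\ref{two}) and the Cauchy--Schwarz inequality give
\[q'(\tau)=\sum_{i,j\in\{1,3\}}c_ic_j\langle z_i,z_j\rangle\,\varphi'(a_{ij}(\tau))\ge0 .\]
Thus $q(1)\ge0$, which is (\ref{form}). As $D=\Delta$ is a symmetric divergence, $\sqrt D$ is a metric.
\end{proof}

In the converse, neither symmetry of $D$ nor differentiability of $\varphi$ is assumed.

\begin{proposition}\label{p2}
If (P1) holds, then $\alpha=1$ and (C) holds.
\end{proposition}

\begin{proof}
Choose $A>0$ at which $\varphi$ is differentiable; then $\varphi'(A)>0$. Let $f$ be a uniform density on an interval with $\int f^p=A$, and let $E$ be an interval of length $\varepsilon$ outside its support. For $s\ge0$ and small $\varepsilon$, the function $f_s:=(1-s\varepsilon)f+s\mathbf 1_E$ is a density, and $\int f_t^\alpha f_s=A(1-t\varepsilon)^\alpha(1-s\varepsilon)+\varepsilon t^\alpha s$. Hence
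\[\lim_{\varepsilon\downarrow0}\frac{D(f_s,f_t)}{\varepsilon\varphi'(A)}=b(s,t):=t^p-\frac p\alpha t^\alpha s+\frac1\alpha s^p ,\]
and $\sqrt b$ inherits the triangle inequality. As $h\downarrow0$, both $b(1,1+h)$ and $b(1+h,1)$ equal $ph^2/2+o(h^2)$. Comparing terms of order $h$, the triple $(0,1,1+h)$ gives $p/2\le\sqrt{p/2}$, that is, $\alpha\le1$. The triple $(1+h,1,0)$ gives $p/(2\sqrt\alpha)\le\sqrt{p/2}$, that is, $\alpha\ge1$. So $\alpha=1$.

By Lemma~\ref{realize}, $\sqrt\Delta$ satisfies the triangle inequality on planar vectors. Two orthogonal vectors are each at a finite distance from their sum, so $\varphi(0)$ is finite and (\ref{form}) is available. For $0<h\le r$, the vectors $(r,h)$, $(r,0)$, $(r,-h)$ can be rotated into $[0,\infty)^2$. For them, (\ref{form}) with $t=1/2$ reads
\[\varphi(r^2+h^2)+\varphi(r^2-h^2)\ge2\varphi(r^2).\]
Letting $h=r\downarrow0$ gives $\varphi(0)\ge\varphi(0+)$. Thus $\varphi$ is continuous and midpoint convex on $[0,\infty)$, and hence convex.

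For parallel vectors, (\ref{form}) says that $\sum c_ic_j\psi(x_i+x_j)\ge0$ for all real $x_1,x_2,x_3$. These inequalities are linear in $\psi$, are invariant under translation, and hold for $e^x$. They therefore hold for $\psi_\varepsilon:=\psi*\kappa_\varepsilon+\varepsilon e^x$, where $\kappa_\varepsilon$ is a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Put
\[w_\varepsilon:=\psi_\varepsilon''>0,\qquad P_h(x):=h^{-2}\iint_{[0,h]^2}w_\varepsilon(x+s+t)\,ds\,dt .\]
By (\ref{square}), the triangle inequality for $\psi_\varepsilon$ at the numbers $e^{x/2}$, $e^{x/2+h}$, $e^{x/2+2h}$ becomes $P_h(x+h)^2\le P_h(x)P_h(x+2h)$. As $h\downarrow0$, $\log P_h\to\log w_\varepsilon$ locally uniformly together with two derivatives. Hence $(\log w_\varepsilon)''\ge0$.

In particular $w_\varepsilon$ is convex, so that $0<w_\varepsilon(x)\le\frac12\int_{x-1}^{x+1}w_\varepsilon$. Since $w_\varepsilon\,dx\to\nu$ vaguely, the $w_\varepsilon$ are locally uniformly bounded convex functions, and a subsequence converges locally uniformly. The limit $w$ is a continuous density of $\nu$ satisfying $w(\frac{x+y}2)^2\le w(x)w(y)$. If $w$ vanished at one point it would vanish identically. Then $\psi$ would be affine and $\varphi(0)=-\infty$, which we have excluded. So $w$ is positive and log-convex.
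\end{proof}

We now allow constants, and $\alpha>0$ is arbitrary from here on. We treat the weakest property first, as it is needed for the other two.

\begin{proposition}\label{p3}
If (G) and (R) hold, then (P4) holds.
\end{proposition}

\begin{proof}
We first show that, for all real $x,y,z$ and all $\delta\in[0,1]$,
\begin{align}
J(x,y)&\lesssim J(x,z)+J(z,y),\label{radial}\\
\omega(y,\delta)&\lesssim\omega(z,\delta)+J(z,y).\label{cross}
\end{align}
By monotonicity, (\ref{radial}) needs proof only for $x<z<y$. In that case $\min\{T_{[x,y]}(t),|t-z|\}=T_{[x,z]}(t)+T_{[z,y]}(t)$, and Lemma~\ref{pinch} applies. Similarly, (\ref{cross}) needs proof only for $z<y$. The function $T(t):=\min(y-t,\delta)_+$ satisfies
\[\min\{T(t),|t-z|\}\le\min(z-t,\delta)_++T_{[z,y]}(t),\]
so (\ref{cross}) follows from Lemma~\ref{pinch} and Lemma~\ref{split}(a).

Let $u_1,u_2,u_3\in\mathcal C$. Put $x_i:=\log\|u_i\|^2$, $\hat u_i:=u_i/\|u_i\|$ and $\delta_{ij}:=\frac12\|\hat u_i-\hat u_j\|^2$, and assume by symmetry that $x_1\le x_3$. We have $\delta_{13}\le2\delta_{12}+2\delta_{23}$. Using Lemma~\ref{split}(c), the subadditivity of $\omega$, and then (\ref{radial}) and (\ref{cross}), we obtain
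\begin{align*}
\Delta(u_1,u_3)&\lesssim J(x_1,x_3)+\omega(x_3,\delta_{12})+\omega(x_3,\delta_{23})\\
&\lesssim J(x_1,x_2)+\omega(x_2,\delta_{12})+J(x_2,x_3)+\omega(x_3,\delta_{23})
\lesssim\Delta(u_1,u_2)+\Delta(u_2,u_3).
\end{align*}
Lemma~\ref{compare} converts this into (P4).
\end{proof}

\begin{proposition}\label{p4}
If (P4) holds, then (G) and (R) hold. Moreover, (R) follows from (\ref{radial}) alone.
\end{proposition}

\begin{proof}
By Lemmas~\ref{compare} and \ref{realize}, there is $K\ge1$ with $\Delta(v_1,v_3)\le K\{\Delta(v_1,v_2)+\Delta(v_2,v_3)\}$ for all planar vectors. Vectors of squared length $e^x$ at the angles $0$, $\pi/4$, $\pi/2$ give
\[\omega(x,\infty)\le2K\omega(x,\tfrac12\log2)\le2K\omega(x,1),\]
which is (G). Parallel vectors give (\ref{radial}), and in particular
\[J(z-r,z+r)\le K\{J(z-r,z)+J(z,z+r)\}.\]
Put $L:=2(K+1)$. Given $I$, choose $z$ and $r$ so that $LI=[z-r,z+r]$. By (\ref{J}),
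\[r\Big(1-\frac1L\Big)\nu(I)\le K\Big\{\frac rL\,\nu(I)+\frac r2\,\nu(LI\setminus I)\Big\}.\]
This simplifies to $\nu(LI)\ge(1+1/K)\nu(I)$. Iterating it gives (R), with a power of $L$ in place of $L$.
\end{proof}

The next two propositions form our main result.

\begin{proposition}\label{p5}
If (G) and (W) hold, then (P2) holds, with a constant depending only on $\alpha$ and the constants in (G) and (W).
\end{proposition}

\begin{proof}
By Lemma~\ref{compare}, it is enough to find a map $\Phi$ on $\mathcal C$ with $\|\Phi(u)-\Phi(v)\|^2\asymp\Delta(u,v)$. We construct one component for the length of $u$ and one for its direction.

\emph{Step 1: the length.} For $x\in\mathbb R$ define $F(x)\in L^2(0,\infty)$ by $F(x)(s):=\int_0^x\mathbf 1\{w(t)>s\}\,dt$. Let $\rho(x,y):=\|F(x)-F(y)\|$. For $x<y$, Fubini's theorem and Lemma~\ref{minker} give
\begin{equation}\label{rho}
\rho(x,y)^2=\iint_{[x,y]^2}\min\{w(s),w(t)\}\,ds\,dt\asymp J(x,y).
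\end{equation}
Since $\rho$ obeys the triangle inequality, (\ref{radial}) holds. By Proposition~\ref{p4}, (R) holds with some $L$.

\emph{Step 2: a discrete form of $\omega$.} The function $\psi'$ is positive and continuous, and by Lemma~\ref{split}(b) its range is $(0,\infty)$. For $i\in\mathbb Z$ let $t_i$ be the smallest point at which $\psi'=2^i$, and put $I_i:=[t_i,t_{i+1}]$ and $\lambda_i:=|I_i|$. These intervals cover $\mathbb R$, and $\nu(I_i)=2^i$. We have
\begin{equation}\label{lengths}
\lambda_i\lesssim1,\qquad\lambda_{i+1}\le L^2\lambda_i .
\end{equation}
The first bound is Lemma~\ref{split}(b). For the second, $\nu(L^2I_i)\ge2^{i+2}$ by (R), so $\psi'\ge2^{i+2}$ at the right end of $L^2I_i$, and hence $I_{i+1}\subset L^2I_i$.

For $\delta\in[0,1]$ put $S_j(\delta):=\sum_{i\le j}2^i\min(\lambda_i,\delta)$. By (\ref{lengths}), $S_j\le S_{j+1}\le 2L^2S_j$. Let $x\in I_j$. Since $\psi'\le2^{i+1}$ on $I_i$, we have $\omega(x,\delta)=\int_{x-\delta}^x\psi'\le2S_j(\delta)$. On the other hand, if $i\le j-1$ and $t\in I_{i-1}$, then $x-t\ge\lambda_i$. So Lemma~\ref{split}(a) gives $\omega(x,\delta)\ge\frac12S_{j-1}(\delta)$. Therefore
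\begin{equation}\label{discrete}
\omega(x,\delta)\asymp S_{j-1}(\delta)\asymp S_{j+2}(\delta),\qquad x\in I_j .
\end{equation}

\emph{Step 3: the weights.} Let $\pi_i(x)$ be the point of $[t_{i-2},t_{i+1}]$ nearest to $x$, and define
\[a_i(x):=\min\big\{(2^i\lambda_i)^{1/2},\ \rho(t_{i-2},\pi_i(x))\big\}.\]
By (\ref{J}) and (\ref{lengths}),
\[J(t_{i-2},t_{i+1})\ge\nu(I_{i-1})\min(\lambda_{i-2},\lambda_i)\ge2^{i-1}L^{-4}\lambda_i .\]
In view of (\ref{rho}), for $x\in I_j$ we thus have
\begin{equation}\label{weights}
a_i(x)^2\asymp2^i\lambda_i\ \text{ if } i\le j-1,\qquad a_i(x)^2\le2^i\lambda_i\ \text{ for all } i,\qquad a_i(x)=0\ \text{ if } i\ge j+3 .
\end{equation}
Also $|a_i(x)-a_i(y)|\le\rho(\pi_i(x),\pi_i(y))$. For $x<y$, the square of the right side is the double integral in (\ref{rho}) with $[x,y]$ replaced by $[x,y]\cap[t_{i-2},t_{i+1}]$. Almost every point lies in just three of the intervals $[t_{i-2},t_{i+1}]$, so
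\begin{equation}\label{lip}
\sum_i|a_i(x)-a_i(y)|^2\le3\rho(x,y)^2 .
\end{equation}

\emph{Step 4: the direction.} Let $k_i:=\lceil1/\lambda_i\rceil$, so that $k_i\asymp1/\lambda_i$ by (\ref{lengths}). For a unit vector $\xi\in\mathcal C$ define
\[\Theta(x,\xi):=\big(a_i(x)\,\xi^{\otimes k_i}\big)_{i\in\mathbb Z}\in\bigoplus_{i\in\mathbb Z}L^2(\mathbb R^{k_i}).\]
Its norm is finite by (\ref{lengths}) and (\ref{weights}). If $\zeta\in\mathcal C$ is another unit vector and $\delta=1-\langle\xi,\zeta\rangle$, then
\[\|\xi^{\otimes k_i}-\zeta^{\otimes k_i}\|^2=2\{1-(1-\delta)^{k_i}\}\asymp\min(1,\delta/\lambda_i).\]
Together with (\ref{weights}) and (\ref{discrete}), this yields
\begin{equation}\label{angular}
\|\Theta(x,\xi)-\Theta(x,\zeta)\|^2\asymp\omega(x,\delta).
\end{equation}

Finally, set $\Phi(u):=(F(x),\Theta(x,\hat u))$, where $x=\log\|u\|^2$ and $\hat u=u/\|u\|$. Let $v\in\mathcal C$ have $y=\log\|v\|^2\ge x$. By (\ref{lip}), the norms $\|\Theta(x,\hat u)-\Theta(y,\hat v)\|$ and $\|\Theta(y,\hat u)-\Theta(y,\hat v)\|$ differ by at most $\sqrt3\,\rho(x,y)$. Hence (\ref{rho}), (\ref{angular}) and Lemma~\ref{split}(c) give
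\[\|\Phi(u)-\Phi(v)\|^2\asymp\rho(x,y)^2+\|\Theta(y,\hat u)-\Theta(y,\hat v)\|^2\asymp J(x,y)+\omega(y,1-\langle\hat u,\hat v\rangle)\asymp\Delta(u,v).\qedhere\]
\end{proof}

\begin{proposition}\label{p6}
If (P3) holds, then (G) and (W) hold, with constants depending only on $\alpha$ and the constant in (P3).
\end{proposition}

\begin{proof}
Proposition~\ref{p4} gives (G) and (R); in particular $\nu$ has no atoms. By (P3) and Lemmas~\ref{compare} and \ref{realize}, there is a constant $K$ such that
\[\sqrt{\Delta(v_0,v_m)}\le K\sum_{i=1}^m\sqrt{\Delta(v_{i-1},v_i)}\]
for every finite chain of planar vectors. Given $I$, divide $2I$ into $2^n$ equal intervals $Q$, and let $w_n$ equal $\nu(Q)/|Q|$ on $Q$. By (\ref{J}), $J(2I)\ge|I|\nu(I)/2$ and $J(Q)\le|Q|\nu(Q)/2$. A chain of parallel vectors therefore gives
\[\sqrt{|I|\nu(I)}\le K\sum_Q\sqrt{|Q|\nu(Q)}=K\int_{2I}\sqrt{w_n}.\]
By Lebesgue's differentiation theorem, $w_n$ converges almost everywhere to the density $w$ of the absolutely continuous part of $\nu$. The functions $\sqrt{w_n}$ are bounded in $L^2(2I)$, hence uniformly integrable. Passing to the limit,
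\begin{equation}\label{wrh}
|I|\,\nu(I)\le K^2\Big(\int_{2I}\sqrt w\Big)^2 .
\end{equation}
It remains to exclude a singular part of $\nu$. By (\ref{wrh}) and the Cauchy--Schwarz inequality, $\nu(Q)\le2K^2\int_{2Q}w$ for every $Q$. Summing over a partition of $I$ into equal pieces and letting the mesh tend to zero, we get $\nu(I)\le4K^2\int_Iw$ for every $I$. So $\nu$ is absolutely continuous, and (\ref{wrh}) is (W).
\end{proof}

\begin{remark}
By Propositions~\ref{p5} and \ref{p6}, whenever $\sqrt D$ is a metric it embeds in a Hilbert space with distortion bounded by one absolute constant. An isometric embedding need not exist. Let $\varphi(x)=x$ for $x\le1$ and $\varphi(x)=(x^2+3)/4+\frac12\log x$ for $x\ge1$. This function is convex and $\psi''(x)=\max(e^x,e^{2x})$, so (C) holds. Given distinct $r_1,r_2,r_3>1$ and any $N$, we can solve $\sum b_i=1$, $\sum b_ir_i^2=0$, $\sum b_i\log r_i=-N$, and then
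\[\sum_{i,j=1}^3b_ib_j\varphi(r_ir_j)=\tfrac34-N .\]
Adjoin $b_0=-1$ and let $r_0\downarrow0$. By Lemma~\ref{realize}, an isometric embedding would make this sum non-negative, which fails for large $N$. The same computation shows that no function $\varphi+c$ preserves positive semidefiniteness of $3\times3$ matrices. So this metric does not come from the preservers characterized in \cite{BG}.
\end{remark}

\begin{remark}
The power functions $\varphi(x)=x^s$, $s>0$, which include the family of \cite{JHHB}, satisfy (G) and (W). They have (P2) for every $\alpha$, and (P1) exactly when $\alpha=1$ and $s\ge1$. The LDPD and the bridge divergences of \cite{KMB} correspond to $\varphi(x)=\log(\lambda+(1-\lambda)x)$ with $0\le\lambda<1$. Here $\psi$ is unbounded while $\psi(x)-\psi(x-1)\le1$, so (G) fails, and even (P4) is false. By Remark~\ref{rem:cond}, (P4) also fails as soon as $\psi$ has a single corner.
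\end{remark}

\begin{remark}
Property (P4) is strictly weaker than (P3). Let $\kappa$ be the sum of the integer translates of the Cantor measure, and put $d\nu=e^t\,d\kappa(t)$, $\psi(x)=\int(x-t)_+\,d\nu(t)$ and $\varphi(0)=0$. Since $\psi(x-1)=\psi(x)/e$, (G) holds. Condition (R) holds on short intervals because $\kappa([z-r,z+r])\asymp r^{\log2/\log3}$ for $r\le1$ and $z$ in the support of $\kappa$. It holds on the remaining intervals because $\nu((-\infty,x])\asymp\nu([x-1,x])\asymp e^x$. But $\nu$ is singular, so (W) fails.
\end{remark}

Taken together, Propositions~\ref{p1}--\ref{p6} show that for every member of the FDPD class with $\alpha>0$,
\[
\text{(P1)}\iff\alpha=1\text{ and (C)},\qquad
\text{(P2)}\iff\text{(P3)}\iff\text{(G) and (W)},\qquad
\text{(P4)}\iff\text{(G) and (R)}.
\]
The remarks show that each of these three subclasses is strictly contained in the next.

\section{Appendix}

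We collect here the auxiliary results used above. The first two allow us to pass between $D$ and $\Delta$. The argument for Lemma~\ref{compare} is the usual one for comparing R\'enyi divergences of different orders; see \cite{EH}.

\begin{lemma}\label{compare}
For all $f,g\in\mathcal L_\alpha$, $\;\min(1,\alpha)D(g,f)\le\Delta(f^{p/2},g^{p/2})\le\max(1,\alpha)D(g,f)$.
\end{lemma}

\begin{proof}
If $fg=0$ almost everywhere and $\varphi(0)=-\infty$, all the terms are infinite. Otherwise let $H(t):=\varphi(\int f^{pt}g^{p(1-t)})$ for $0<t<1$, with $H(0):=\varphi(\int g^p)$ and $H(1):=\varphi(\int f^p)$. This function is real valued. It is convex by H\"older's inequality, since $\psi$ is convex and increasing. So $\Gamma(t):=tH(1)+(1-t)H(0)-H(t)$ is concave and vanishes at $0$ and $1$. Consequently $\Gamma(t)/t$ is non-increasing and $\Gamma(t)/(1-t)$ is non-decreasing. At $t=1/2$ both ratios equal $\Delta(f^{p/2},g^{p/2})$. At $t=\alpha/p$ they equal $D(g,f)$ and $\alpha D(g,f)$ respectively, and the claim follows.
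\end{proof}

\begin{lemma}\label{realize}
Let $v_0,\dots,v_m$ be planar vectors. There are $f_0,\dots,f_m\in\mathcal L_\alpha$, depending on $\varepsilon>0$, such that $\Delta(f_i^{p/2},f_j^{p/2})\to\Delta(v_i,v_j)$ as $\varepsilon\downarrow0$, for all $i,j$.
\end{lemma}

\begin{proof}
Take pairwise disjoint intervals $E_1,E_2,B_0,\dots,B_m$ with $|E_k|=\varepsilon$ and $|B_i|=1/\varepsilon$. Put
\[u_i:=\varepsilon^{-1/2}(v_{i1}\mathbf 1_{E_1}+v_{i2}\mathbf 1_{E_2})+\beta_i\mathbf 1_{B_i},\qquad f_i:=u_i^{2/p}.\]
The mass of $f_i$ on $E_1\cup E_2$ is $O(\varepsilon^{\alpha/p})$. For small $\varepsilon$ we can therefore choose $\beta_i\ge0$ so that $f_i$ is a density. Then $\beta_i^{2/p}\le\varepsilon$, and so $\int_{B_i}u_i^2\le\varepsilon^\alpha$. Thus $\|u_i\|^2\to\|v_i\|^2>0$, while $\langle u_i,u_j\rangle=\langle v_i,v_j\rangle$ exactly for $i\ne j$. The claim follows from the continuity of $\varphi$ on $(0,\infty)$.
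\end{proof}

\begin{lemma}\label{split}
Suppose that (G) holds with constant $K$.
\begin{itemize}
\item[(a)] For $0\le\delta<\infty$, $\;\omega(x,\delta)=\int\min(x-t,\delta)_+\,d\nu(t)$.
\item[(b)] There is $h>0$, depending only on $K$, such that $\psi'(x+h)\ge2\psi'(x)$ for all $x$.
\item[(c)] Let $u,v\in\mathcal C$ with $x=\log\|u\|^2\le y=\log\|v\|^2$, and let $\delta=1-\langle u,v\rangle/(\|u\|\|v\|)$. Then
\[\Delta(u,v)\asymp J(x,y)+\omega(y,\delta).\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\psi$ is bounded below, $\psi'(-\infty)=0$, and so $\psi'(s)=\nu((-\infty,s])$. Integrate over $s\in[x-\delta,x]$.

(b) Let $\psi_0:=\psi-\varphi(0)$. By (G), $\psi_0(x-1)\le(1-1/K)\psi_0(x)$ and $\psi_0\le K\psi'$. For every integer $n\ge1$, then,
\[\psi'(x)\le\psi_0(x+1)\le(1-1/K)^n\psi_0(x+1+n)\le K(1-1/K)^n\psi'(x+1+n).\]
Choose $n$ with $K(1-1/K)^n\le1/2$.

(c) Let $m:=(x+y)/2$ and $\ell:=-\log(1-\delta)$, so that $\delta\le\ell$ and $\min(\ell,1)\le2\delta$. Then
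\[\Delta(u,v)=\psi(x)+\psi(y)-2\psi(m-\ell)=J(x,y)+2\omega(m,\ell)\ge J(x,y).\]
We also have $2\psi(m-\ell)\le\psi(x)+\psi(y-2\ell)$, including when $\ell=\infty$. This gives $\Delta(u,v)\ge\omega(y,2\ell)\ge\omega(y,\delta)$. In the other direction, (G) and concavity give
\[\omega(m,\ell)\le\omega(y,\ell)\le K\omega(y,\min(\ell,1))\le2K\omega(y,\delta).\qedhere\]
\end{proof}

\begin{lemma}\label{pinch}
Suppose that (R) holds. If $T:\mathbb R\to[0,\infty)$ is $1$-Lipschitz and $z\in\mathbb R$, then
\[\int T\,d\nu\le6L\int\min\{T(t),|t-z|\}\,d\nu(t).\]
\end{lemma}

\begin{proof}
Let $r:=T(z)/2$. If $r=0$, the minimum equals $T$. Otherwise let $I:=[z-r/L,z+r/L]$. Outside $LI$ we have $T(t)\le2r+|t-z|\le3|t-z|$, so there $T$ is at most three times the minimum. On $LI$ we have $r\le T\le3r$, so the minimum equals $|t-z|$. By (R),
\[\int_{LI}T\,d\nu\le3r\,\nu(LI)\le6r\,\nu(LI\setminus I)\le6L\int_{LI}|t-z|\,d\nu(t).\qedhere\]
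\end{proof}

The last lemma provides the Hilbert space structure in the radial direction. The choice of a nearly extremal interval in its proof is a standard device for improving reverse H\"older inequalities.

\begin{lemma}\label{minker}
Suppose that (W) holds, and let $M(I):=\iint_{I\times I}\min\{w(s),w(t)\}\,ds\,dt$. Then $M(I)\asymp J(I)$ for all $I$.
\end{lemma}

\begin{proof}
Let $E_s:=\{t\in I:w(t)>s\}$. Then $M(I)=\int_0^\infty|E_s|^2\,ds$ and $J(I)=\int_0^\infty\int_{E_s}T_I(t)\,dt\,ds$. Among subsets $E$ of $I$ of given measure, $\int_ET_I$ is smallest when $E$ consists of two equal end intervals, and then it equals $|E|^2/4$. Hence $M(I)\le4J(I)$.

For the reverse bound we first show that
\begin{equation}\label{local}
|Q_0|\,\nu(Q_0)\lesssim M(4Q_0)\quad\text{for every interval } Q_0 .
\end{equation}
Let $N:=\sup\{|Q|\nu(Q):4Q\subset4Q_0\}$. This is finite and at least $|Q_0|\nu(Q_0)$, and we may assume that it is positive. Choose an admissible $Q$ with $|Q|\nu(Q)\ge N/2$. Each quarter $Q'$ of $2Q$ satisfies $4Q'\subset4Q$, so $\nu(2Q)\le8N/|Q|$. By (W), the number $S:=\int_{2Q}\sqrt w$ satisfies $S^2\ge N/(2K)$.

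Let $E:=\{t\in2Q:\sqrt{w(t)}\ge S/(4|Q|)\}$. Then $\int_E\sqrt w\ge S/2$, and the Cauchy--Schwarz inequality gives
\[S^2/4\le|E|\,\nu(2Q)\le8N|E|/|Q| .\]
So $|E|\ge|Q|/(64K)$, and $M(4Q_0)\ge|E|^2S^2/(16|Q|^2)\gtrsim N$. This proves (\ref{local}).

Now cut $I$ at the points whose distance from the nearer endpoint is $(2/3)^k|I|/2$, $k=0,1,2,\dots$. On each resulting piece $Q$ we have $T_I\le3|Q|$. The intervals $4Q$ are contained in $I$, and no point belongs to more than $12$ of them. Therefore
\[J(I)\le3\sum_Q|Q|\,\nu(Q)\lesssim\sum_QM(4Q)\le12M(I).\qedhere\]
\end{proof}

\end{document}
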